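# When Univariate Loss Minimization Loses Nothing in Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear classifiers trained with a univariate loss are routinely used as rankers, although the linear model is rarely correct. In this paper, we ask for which feature distributions such a classifier has the highest AUC of all linear functions, *whatever the labels are*. We first show that the worst-case shortfall of logistic regression is determined, up to a factor of two, by a quantity that depends on the features alone. Convex pairwise surrogates can improve the worst case by at most this factor. We then find all bounded feature distributions on which nothing is lost. Up to affine maps, there are three infinite families and three exceptions: a regular hexagon with its center, the sphere in three dimensions, and the planar projection of that sphere. With the exponential loss, or with unequal class weights, only two of the families remain. Finally, for continuous features, the worst-case shortfall can vanish only in dimension at most three, and its smallest possible value tends to $2\,\mathrm{erf}^2(\sqrt{\ln 2})-1\approx0.158$ as the dimension grows.

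## 1. Introduction

In bipartite ranking, a scoring function is judged by the probability that it places a negative instance above a positive one. This probability is the *rank risk*, or $1-\mathrm{AUC}$. Kotłowski et al. (2011) showed that it can be controlled without training on pairs: the rank regret of a classifier is at most a constant times the square root of its balanced exponential or logistic regret. Agarwal (2014) extended this to strongly proper losses, and Menon & Williamson (2016) developed a general theory. Univariate and pairwise surrogates have also been compared over restricted classes, through exact equivalences (Ertekin & Rudin, 2011) and through bounds with additional approximation terms (Mao et al., 2025).

When a linear model is misspecified, these results do not say whether the fitted classifier is the best linear ranker. Finding that ranker is NP-hard in general (Zhou & Skiena, 2023). Classical methods are known to recover it under assumptions on the labels, such as a monotone single-index model with elliptical features (Li & Duan, 1989) or normal classes (Su & Liu, 1993). An experiment of Kotłowski et al. suggests looking at the features instead. They drew features uniformly from a cube, labeled them by nonlinear rules, and found linear univariate and pairwise fits almost indistinguishable.

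We are thus led to the following question: Which feature distributions make univariate loss minimization optimal for ranking under *every* labeling? Our main contribution is a complete list of the bounded distributions with this property (Section 4). It rests on a two-sided estimate of the worst-case regret on an arbitrary bounded distribution (Section 3). We also determine how much must be lost with continuous features in high dimension (Section 5).

## 2. Setting and Problem Statement

A *design* is a probability measure $\mu$ on $\mathbb R^d$ whose support $S$ is compact and not contained in a hyperplane. A *labeling* is a measurable function $\eta(x)=P(y=1\mid x)$ with prior $p=\mathbb E\eta\in(0,1)$. Unless stated otherwise, expectations are over independent $x,x'\sim\mu$, and functions that agree $\mu$-almost everywhere are identified. The classifiers form the space $V$ of affine functions. Everything below is invariant under invertible affine maps, so we may take $\mu$ to be *isotropic*: $\mathbb Ex=0$ and $\mathbb Exx^\top=I$.

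A *univariate loss* is a pair of $C^2$ functions $\ell_\pm(z)=\ell(\pm1,z)$ with $\ell_+'<0<\ell_-'$ and $\ell_\pm''>0$. Put

$$\omega=\ell_-'-\ell_+',\qquad q=\ell_-'/\omega .$$

Then $q'>0$, and we require $q$ to map $\mathbb R$ onto $(0,1)$. The exponential and logistic losses qualify, with any fixed positive class weights. By convexity, $\hat c$ minimizes the risk $\mathbb E[\eta\ell_+(c)+(1-\eta)\ell_-(c)]$ over $V$ if and only if

$$\mathbb E\big[\omega(\hat c)\,(\eta-q(\hat c))\,v\big]=0\quad\text{for all }v\in V. \tag{1}$$

The loss is *canonical* if $\omega$ is constant. The unweighted logistic loss is canonical. The exponential loss and the logistic loss with unequal weights are not.

A *pairwise loss* is a convex function $\phi$ that is $C^2$ near $0$ and has $\phi'(0)<0$. Its risk is $\mathbb E[\eta(x)(1-\eta(x'))\phi(c(x)-c(x'))]$. This covers the pairwise hinge, exponential and logistic losses. A *surrogate* is a loss of either kind, and a *fit* is any minimizer of its risk over $V$.

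### 2.1. Ranking

Let $L_{\mathrm{rank}}(c)$ be the rank risk of $c$, with ties counted as half an error. The *rank transform* of $c$ is

$$Rc(x)=\int\operatorname{sgn}\big(c(x)-c(x')\big)\,d\mu(x').$$

If $c$ has a continuous distribution, $Rc$ is uniform on $[-1,1]$. In general, its law is the uniform law with one interval of length $2m$ collapsed to its midpoint for each atom of $c$ of mass $m$.

Since $\mathbb E[\eta(x)\eta(x')\operatorname{sgn}(c(x)-c(x'))]=0$, we have the familiar rank-sum form of the AUC:

$$p(1-p)\big(1-2L_{\mathrm{rank}}(c)\big)=\mathbb E[\eta\,Rc]. \tag{2}$$

Symmetrizing in $x$ and $x'$ also gives, for bounded $f$,

$$\mathbb E[f\,Rc]\le\tfrac12\mathbb E|f(x)-f(x')|=\mathbb E[f\,Rf]. \tag{3}$$

### 2.2. Problem Statement

We measure regret against the best linear ranker:

$$\mathrm{Reg}_V(c)=L_{\mathrm{rank}}(c)-\inf_{v\in V}L_{\mathrm{rank}}(v).$$

The *price* of a surrogate on a design is

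$$\Gamma(\mu)=\sup\;4p(1-p)\,\mathrm{Reg}_V(\hat c),$$

where the supremum is over all labelings and all their fits $\hat c$. The factor $4p(1-p)$ is one for equal priors. The surrogate is *lossless* on $\mu$ if $\Gamma(\mu)=0$, that is, if every fit maximizes the AUC over $V$. Our problem is to estimate the price and to decide when it vanishes.

**Remark.** The empirical distribution of a training set is a design in its affine hull, so the results also apply to the training AUC.

## 3. The Price of a Design

Define the *defect* of a design by

$$\delta(\mu)=\sup_{c\in V}\,\min_{v\in V}\,\mathbb E|Rc-v|.$$

It involves neither labels nor a loss.

### 3.1. Two-sided Bound

The upper bound below uses orthogonality of residuals, as in Gopalan et al. (2023). The lower bound adapts the $L^1$ duality used for agnostic classification by Dachman-Soled et al. (2015).

**Theorem 3.1.** *Every canonical loss satisfies $\Gamma(\mu)\le4\delta(\mu)$. Every surrogate satisfies $\Gamma(\mu)\ge2\delta(\mu)$, even if only labelings with $p=1/2$ are admitted.*

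*Proof.* For a canonical loss, (1) says that $r=\eta-q(\hat c)$ is orthogonal to $V$. Moreover, $R\hat c=R(q(\hat c))$. By (2) and (3), for every $c\in V$,

$$4p(1-p)\big(L_{\mathrm{rank}}(\hat c)-L_{\mathrm{rank}}(c)\big)=2\mathbb E[\eta(Rc-R\hat c)]\le2\mathbb E[r(Rc-R\hat c)]. \tag{4}$$

On the right we may subtract from $Rc$ and $R\hat c$ their best approximations in $V$. Since $|r|\le1$, the upper bound follows.

For the lower bound, let $\mu$ be isotropic and fix $c\in V$ and $\lambda\in(0,1)$. By duality, there is a function $g$ orthogonal to $V$ with $|g|\le1$ and $\mathbb E[g\,Rc]=\min_v\mathbb E|Rc-v|$. For small $h\in\mathbb R^d$,

$$\eta_h=\tfrac12+\tfrac\lambda2g+h\cdot x$$

is a labeling with prior $1/2$. We claim that for small $\epsilon>0$ there are $b$ and $h$, with $h\to0$ as $\epsilon\to0$, such that $b-\epsilon c$ is a fit for $\eta_h$.

For a univariate loss, write out (1) for $v=1,x_1,\dots,x_d$. This system is $C^1$ in $(\epsilon,b,h)$ and holds at $(0,b_0,0)$, where $q(b_0)=1/2$. Its Jacobian in $(b,h)$ at that point is $\omega(b_0)\operatorname{diag}(-q'(b_0),I)$. For a pairwise loss, the gradient of the risk with respect to the slope, evaluated at $-\epsilon c$, is $C^1$ in $(\epsilon,h)$ near zero and equals $\phi'(0)h$ at $\epsilon=0$. In both cases the implicit function theorem and convexity prove the claim.

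This fit has rank transform $-Rc$. By (2), its regret is at least $4\mathbb E[\eta_hRc]$, which tends to $2\lambda\mathbb E[g\,Rc]$. Take the supremum over $\lambda$ and $c$. □

Thus, on every design, replacing logistic regression by a pairwise surrogate can at best halve the worst-case regret. For losses that are not strictly convex, such as the pairwise hinge loss, the fit constructed above may be one of several.

### 3.2. Regret Bound

The same argument gives a bound that improves with the quality of the model. Let $\delta_2(\mu)$ be the defect measured in the $L^2$ norm, and let $\mathrm{Reg}_{\log}$ be the logistic regret with respect to the Bayes classifier.

**Theorem 3.2.** *The logistic fit satisfies*

$$4p(1-p)\,\mathrm{Reg}_V(\hat c)\le\delta_2(\mu)\sqrt{8\,\mathrm{Reg}_{\log}(\hat c)}.$$

*For the uniform design on a cube of any dimension, $\delta_2^2\le1/3-1/\pi$.*

*Proof.* Apply the Cauchy–Schwarz inequality in (4), and then Pinsker's inequality $2\mathbb Er^2\le\mathrm{Reg}_{\log}(\hat c)$.

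On the cube, let $c$ have mean zero and variance one. A sum $Z$ of independent symmetric uniform variables satisfies $\mathbb E|Z|\ge(2\mathbb EZ^2/\pi)^{1/2}$ (Latała & Oleszkiewicz, 1995). With $Z=c(x)-c(x')$, the equality in (3) gives $\mathbb E[c\,Rc]\ge1/\sqrt\pi$. Since $\mathbb E(Rc)^2=1/3$, projecting $Rc$ on $c$ finishes the proof. □

On the cube with equal priors, this gives $\mathrm{Reg}_V(\hat c)\le0.35\sqrt{\mathrm{Reg}_{\log}(\hat c)}$. The bound of Kotłowski et al. (2011), which compares with the Bayes ranker, yields the constant $2$ for this quantity.

## 4. Lossless Designs

Call a design *rank-closed* if $Rc\in V$ for every $c\in V$. By Theorem 3.1, logistic regression is lossless exactly on the rank-closed designs, and no surrogate is lossless on any other.

**Theorem 4.1.** *Logistic regression, or any other canonical loss, is lossless on a design if and only if the design is an invertible affine image of one of the following:*

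- *(a) a **rank-coded line**: $d=1$ and $Rx=x$;*
- *(b) a **simplex**: $d+1$ affinely independent points with arbitrary weights;*
- *(c) a **cross-polytope**: the points $\pm e_1,\dots,\pm e_d$ with $\mu(e_i)=\mu(-e_i)$, and possibly the origin with an arbitrary weight;*
- *(d) the **centered hexagon**: the vertices and center of a regular hexagon, each with weight $1/7$;*
- *(e) the **sphere**: the uniform distribution on the unit sphere of $\mathbb R^3$;*
- *(f) the **disc**: the orthogonal projection of (e) onto a plane.*

Case (a) is a single feature replaced by its centered midranks, or ridits (Bross, 1958). Case (b) is a single categorical feature. Case (c) includes two binary features that are each balanced and arbitrarily correlated.

*Proof of sufficiency.* In (a), $Rc\in\{0,x,-x\}$. In (b), $V$ contains every function on $S$. In (c), $V$ contains every odd function, and $Rc$ is odd.

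In (d), write the vertices as $\pm a_1,\pm a_2,\pm a_3$ with $a_1+a_2+a_3=0$. An odd function is linear exactly when its values at the $a_i$ sum to zero. Up to sign and order, a nonzero linear $c$ takes values $(s,t,-s-t)$ there, with $0\le s\le t$. The odd function $7Rc$ then takes values $(2,4,-6)$ if $0<s<t$, values $(3,3,-6)$ if $s=t$, and values $(0,5,-5)$ if $s=0$. Each triple sums to zero.

In (e) and (f), Archimedes' theorem says that $w\cdot x$ is uniform on $[-1,1]$ for each unit vector $w$. Hence $R(w\cdot x)=w\cdot x$. □

Necessity follows from Lemmas 4.2–4.4 below. Their common tool is the effect of breaking ties.

**Lemma 4.1.** *Let $\mu$ be rank-closed, let $T$ be a linear subspace, and let $v\in V$. Then*

$$R_Tv(x):=\int_{x+T}\operatorname{sgn}\big(v(x)-v(x')\big)\,d\mu(x')$$

*belongs to $V$. In particular, $\mu$ conditioned on an affine subspace of positive mass is rank-closed in the affine hull of its support.*

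*Proof.* By Fubini's theorem, there is $w\perp T$ such that the pairs with $w\cdot x=w\cdot x'$ and $x-x'\notin T$ have probability zero. For $c(x)=w\cdot x$, bounded convergence gives $R(c+\epsilon v)-Rc\to R_Tv$ in $L^1$ as $\epsilon\downarrow0$. The space $V$ is closed in $L^1$. On a translate of $T$ of positive mass, $R_Tv$ is a multiple of the conditional rank transform. □

For a vector $e\ne0$, let $\rho_e=R_{\mathbb Re}(e\cdot x)$. Thus $\rho_e(x)$ is the mass behind $x$ on the line $x+\mathbb Re$, minus the mass ahead of it. Symmetrization shows that $\mathbb E\rho_e=0$ and that $\mathbb E[x\rho_e]$ is a multiple of $e$. On an isotropic rank-closed design, therefore,

$$\rho_e(x)=\alpha_e\;e\cdot x, \tag{5}$$

where $\alpha_e>0$ if two distinct atoms differ by a multiple of $e$.

### 4.1. Infinite Support

**Lemma 4.2.** *A rank-closed design with $d=1$ is of type (a). One with $d\ge2$ and infinite support is of type (e) or (f).*

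*Proof.* If $d=1$, then $Rx$ is an increasing affine function, and we take it as the new coordinate. We proceed by induction. Let $d\ge2$, let $S$ be infinite, and let $\mu$ be isotropic.

*Step 1: there are no atoms.* Each $Rc$ is linear with $L^2$ norm at most one, hence 1-Lipschitz. Let $a$ be an atom, and let $x,x'\in S$ be such that $a,x,x'$ are not collinear. Choose $c$ with $c(x)<c(a)<c(x')$. The values of $Rc$ near $x$ and near $x'$ differ by at least $2\mu(a)$, so $|x-x'|\ge2\mu(a)$. By compactness, $S$ is covered by finitely many lines through $a$. For the same reason, a line with infinitely many points of $S$ passes through every atom.

Some covering line $A$ contains infinitely many points of $S$. Since $d\ge2$, another covering line $B$ contains a point of $S\setminus A$. This point is not an atom, so $B$ also contains infinitely many points of $S$. Hence $a$ is the only atom. By Lemma 4.1 and the case $d=1$, the remaining mass on each covering line is uniform on at most two closed segments not containing $a$.

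Fix such a segment $I\subset A$. Choose $c$ with $c(a)=0$ that maps an endpoint of a segment of $B$ into the interior of $c(I)$. After a small perturbation, $c$ is nonconstant on each covering line and injective on the set of all endpoints. Its distribution function then has a kink inside $c(I)$. So $Rc$ is not affine on $I$, a contradiction.

*Step 2: no proper affine subspace has positive mass.* Otherwise, take one of least dimension, with direction space $T$. Let $A_1,A_2,\dots$ be the translates of $T$ of positive mass, with masses $m_1\ge m_2\ge\cdots$. By minimality, Step 1 and induction, each $A_j$ carries an affine image of a uniform segment, disc or sphere. Thus every nonconstant affine function on $A_j$ is uniformly distributed on an interval.

Take $v\in V$ nonconstant along $T$, and put $s=R_Tv\in V$. On $A_j$, the function $s$ is uniform on $[-m_j,m_j]$, and it vanishes almost everywhere outside the $A_j$. Take a nonconstant $t\in V$ that vanishes on $A_1$, and let $t_j$ be its value on $A_j$. For small $\tau>0$, let $\nu$ be the law of $s+\tau t$. On $A_1$, the affine function $R(s+\tau t)$ is a strictly increasing function of $s$. Both are uniformly distributed, so this increasing function is affine. Hence $\nu$ has constant density on $(-m_1,m_1)$.

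Each $A_j$ contributes density $1/2$ to $\nu$ on $\tau t_j+[-m_j,m_j]$. Let $N$ of the masses equal $m_1$, and choose $m\in(0,m_1)$ larger than all the others. For small $\tau$, the $N$ heaviest subspaces contribute density $N/2$ on a neighborhood of $[-m,m]$, and all other mass falls in $[-m,m]$. Since the density is constant, there is no other mass. Then $\nu((-m_1,m_1))=Nm_1=1$, which forces every $t_j$ to be zero. So $t$ vanishes on $S$, a contradiction.

*Step 3: all projections are uniform.* By Step 2, $H(w)=\frac12\mathbb E|w\cdot(x-x')|$ is differentiable at $w\ne0$, with gradient $\mathbb E[x\,R(w\cdot x)]$. By isotropy, $R(w\cdot x)=\nabla H(w)\cdot x$. This variable is uniform on $[-1,1]$, so $|\nabla H|=1/\sqrt3$. At a maximum or minimum of $H$ on the unit sphere we have $\nabla H(w)=H(w)w$. Hence $H(w)=|w|/\sqrt3$ everywhere, and every unit projection of $x$ is uniform on $[-\sqrt3,\sqrt3]$.

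We conclude by a known observation on spherical distributions with uniform marginals (Perlman & Wellner, 2011). We have $|x|^2\le3$ on $S$ and $\mathbb E|x|^2=d$, so $d\le3$. Since projections determine a distribution, $\mu$ is a scaled copy of (e) or (f). □

### 4.2. Finite Support

The planar case rests on counting directions, in the manner of Jamison (1986). The vectors $u$ in the proof are the vertices of an inscribed zonotope. Manecke & Sanyal (2022) relate such zonotopes to reflection groups, but we do not need their results.

**Lemma 4.3.** *A finite rank-closed design in the plane is a triangle, a parallelogram with equal weights at opposite vertices (with or without its center), or an affine image of the centered hexagon.*

*Proof.* Let $\mu$ be isotropic, and let pairs of points of $S$ determine $k$ directions. The linear functions that are injective on $S$ form $2k$ sectors. These induce distinct orders, hence distinct rank transforms $u\cdot x$. All these vectors $u$ lie on one circle, because $|u|^2=(1-\sum_x\mu(x)^3)/3$.

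Let $v_j$, $j\in\mathbb Z_n$, be the vertices of the convex hull in cyclic order, with weights $m_j$. If $v_j$ is ranked first, then $u\cdot v_j=1-m_j$. A line meets a circle at most twice, so $2k\le2n$.

The $n-1$ chords from $v_j$, together with the chord $v_{j-1}v_{j+1}$, have $n$ distinct directions. These must be all the directions determined by $S$. Number them cyclically so that $v_0v_i$ has number $i$. Comparing with their cyclic order at $v_j$ shows that $v_iv_j$ has number $i+j$ modulo $n$. For $n\ge4$ it follows that

$$v_{j+2}-v_{j-1}=\lambda_j(v_{j+1}-v_j),\qquad\lambda_j>0 .$$

Suppose that $z\in S$ is not a vertex. The line through $v_j$ parallel to $v_{j-1}v_{j+1}$ meets the hull only at $v_j$. So $z$ lies on a chord from every vertex, and in particular is interior. These chords define an involution of the vertices that has no fixed point and preserves cyclic order. It must be $j\mapsto j+n/2$. Hence there is at most one such $z$, it requires $n$ to be even, and the chords through it are exactly the main diagonals.

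If $n=3$, we have a triangle. If $n=4$, we have a parallelogram, possibly with its center. For $e=v_2-v_0$, the affine function $\rho_e$ vanishes at $v_1$ and $v_3$, so $0=\rho_e(v_0)+\rho_e(v_2)=m_0-m_2$. Similarly, $m_1=m_3$.

Let $n\ge5$. At each vertex the boundary turns by two steps in the list of directions, and $n$ steps make a half turn. Two consecutive exterior angles therefore sum to less than $\pi$, which gives $\lambda_j>1$. Comparing the increments of $\rho_e$ along the parallel chords $v_jv_{j+1}$ and $v_{j-1}v_{j+2}$, we get

$$\lambda_j(m_j+m_{j+1})=m_{j-1}+m_{j+2}+2\zeta_j, \tag{6}$$

where $\zeta_j$ is the mass strictly between $v_{j-1}$ and $v_{j+2}$. Summing over $j$ shows that some $\zeta_j$ is positive. So $z$ exists and $n=6$. Each quadrilateral $z\,v_{j-1}v_jv_{j+1}$ is now a parallelogram. Thus the hexagon is affinely regular with center $z$, and $\lambda_j=2$.

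For $e=v_{j+1}-v_{j-1}$ we have $\rho_e(z)=0$. Hence $\rho_e(v_{j+1})=-\rho_e(v_{j-2})$, that is, $m_{j-1}=m_{j+2}$. Also $\rho_e(v_j)=0$, so $\rho_e(v_{j+1})=-\rho_e(v_{j-1})$, that is, $m_{j-1}=m_{j+1}$. All vertices thus have the same weight, and by (6) so does $z$. □

**Lemma 4.4.** *A finite rank-closed design with $d\ge3$ is a simplex or a cross-polytope.*

*Proof.* Let $\mu$ be isotropic. By Lemma 4.1, every plane spanned by points of $S$ meets $S$ in a configuration from Lemma 4.3. We call these configurations *sections*. In particular, no line contains four points of $S$.

We first show that if $\mu$ is centrally symmetric and has no hexagonal section, then it is a cross-polytope. Write $S\setminus\{0\}=\{\pm a_1,\dots,\pm a_n\}$. Any three of the $a_i$ are linearly independent. Hence no two points of $S$ outside $\mathbb Ra_i$ differ by a multiple of $a_i$. The linear function $\rho_{a_i}$ is therefore nonzero at $a_i$ and zero at every other $a_j$. So all the $a_i$ are linearly independent, as required.

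*Case 1: three points of $S$ are collinear.* Every section containing them is symmetric about the middle point. Hence so is $\mu$, and the middle point is $0$. In particular, every hexagonal section is centered at $0$. It remains to exclude such a section.

Suppose there is one, in a plane $T$, and let $y\in S\setminus T$. If $y$ is not orthogonal to $T$, then by (5), $\rho_e(y)\ne0$ for at least five of the six directions determined by the hexagon. So $y+T$ is a section with at least six points. It is a hexagon not centered at $0$, which is impossible. Therefore $S\subset T\cup T^\perp$.

Now fix $y\in S\setminus T$ and a vertex $v$ of the hexagon, and let $e=y-v$. For each vertex $v'\ne\pm v$, the line $v'+\mathbb Re$ contains no other point of $T\cup T^\perp$. So $\rho_e(v')=0$, and (5) gives $v'\perp v$. These four vertices span $T$, a contradiction.

*Case 2: no three points of $S$ are collinear.* For distinct points, write $x\sim y$ if $\mathbb 1_x/\mu(x)-\mathbb 1_y/\mu(y)\in V$. We use two facts.

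1. If $xy$ is not a side of a parallelogram in $S$, then $x\sim y$. Indeed, no other pair has this direction, so $\rho_{x-y}=\mu(y)\mathbb 1_x-\mu(x)\mathbb 1_y$.
2. If $x\sim y$, then $y$ is opposite to $x$ in every parallelogram in $S$ with vertex $x$. Indeed, the alternating sum of an affine function around a parallelogram is zero.

Let $x,x'\in S$ be at maximal distance. Every parallelogram has a diagonal longer than its sides, so $x\sim x'$ by fact 1. If $x$ belongs to no parallelogram, then $x\sim y$ for all $y\ne x$. In that case $V$ contains every function on $S$, and $\mu$ is a simplex.

Otherwise, by fact 2, $x'$ is the only point with $x\sim x'$. For every $y\ne x,x'$, the segment $xy$ is then a side of a parallelogram with diagonal $xx'$. Its fourth vertex $x+x'-y$ has the same weight as $y$, and $\mu(x)=\mu(x')$. So $\mu$ is centrally symmetric, and hence a cross-polytope. □

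This completes the proof of Theorem 4.1.

### 4.3. Balancing

Kotłowski et al. (2011) showed that class weights only shift the exponential fit, and conjectured that this is approximately true of the logistic fit. For exact optimality, the weights do matter.

**Theorem 4.2.** *A univariate loss that is not canonical is lossless exactly on the affine images of rank-coded lines and simplices. This applies to the exponential loss and to the logistic loss with fixed unequal class weights.*

*Proof.* On a simplex, (1) gives $q(\hat c)=\eta$, so the fit is a Bayes ranker. On a rank-coded line, (2) shows that a slope with the sign of $\mathrm{Cov}(\eta,x)$ is optimal, and that every slope is optimal if the covariance is zero. At the constant $b=q^{-1}(p)$, the gradient of the risk in intercept and slope is $(0,-\omega(b)\mathrm{Cov}(\eta,x))$. By convexity, the fitted slope has the required sign.

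By Theorems 3.1 and 4.1, it remains to exclude types (c)–(f) with $d\ge2$. For each, we find $c\in V$ and a bounded function $\rho\notin\omega(c)V$ such that $c$ maximizes the AUC only if $\mathbb E[\eta\rho]=0$. To see that this suffices, let $r$ be the residual of $\rho$ after orthogonal projection on $\omega(c)V$. By (1), $c$ is the fit for $\eta=q(c)+\epsilon r$ for all small $\epsilon$. But $\mathbb E[\eta\rho]$ vanishes for at most one $\epsilon$.

Choose $z_1>z_2$ with $\omega(z_1)\ne\omega(z_2)$. On a cross-polytope let $a_1,a_2$ be $e_1,e_2$, and on the hexagon let them be vertices at an angle of $120^\circ$. Choose $c$ equal to $z_1$ at $a_1,a_2$ and to $z_2$ at $-a_1,-a_2$, with no further ties. Let $\rho=\rho_{a_1-a_2}$. Breaking the ties in either direction gives the rank transforms $Rc\pm\rho$, so optimality requires $\mathbb E[\eta\rho]=0$. For $f=\rho/\omega(c)$,

$$f(a_i)+f(-a_i)=\rho(a_i)\big(1/\omega(z_1)-1/\omega(z_2)\big).$$

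This has opposite signs for $i=1,2$, so $f$ is not affine.

On the sphere or disc, let $c$ be the increasing affine function of $x_1$ with range $[z_2,z_1]$, and let $\rho=x_2$. Since $\mathbb E[\eta R(w\cdot x)]=w\cdot\mathbb E[\eta x]$ for unit $w$, optimality requires $\mathbb E[\eta x_2]=0$. If $x_2\in\omega(c)V$, taking the part that is odd in $x_2$ shows that $\omega$ is constant on $[z_2,z_1]$, a contradiction. □

The last argument also covers the balanced logistic loss, whose weights depend on the prior. Fix $p\ne1/2$ and the corresponding weights, and choose $c=b+x_1$ with $\mathbb Eq(c)=p$. Project $x_2$ on $\omega(c)V+\mathbb R$, so that the perturbation preserves the prior. The residual is again nonzero, because $\omega$ is strictly monotone. On the sphere, therefore, balancing never raises the AUC of logistic regression and sometimes lowers it.

## 5. Continuous Designs

Call a design *continuous* if every hyperplane has mass zero. By Theorem 4.1, such a design can be rank-closed only if $d\le3$. We now quantify the price in higher dimensions. Put

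$$u=\mathrm{erf}\big(\sqrt{\ln2}\big),\qquad\gamma=2u^2-1=0.158\ldots$$

### 5.1. Spheres

**Theorem 5.1.** *Let $\mu$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$. Define $t_d\in(0,1)$ by $(1-t_d^2)^{(d-1)/2}=1/2$, and let $u_d=\mu(|x_1|\le t_d)$. Every canonical loss has*

$$\Gamma(\mu)=2\delta(\mu)=|2u_d^2-1|,$$

*and no surrogate has a smaller price. The price is $1/9$ for $d=2$, is $0$ for $d=3$, and tends to $\gamma$ as $d\to\infty$.*

*Proof.* Let $G(z)=2\mu(x_1\le z)-1$, so that $R(w\cdot x)=G(w\cdot x)$ whenever $|w|\in\{0,1\}$. Put $\alpha=u_d/t_d$ and $D=\mathbb E|G(x_1)-\alpha x_1|$. Clearly $\delta\le D$.

The density of $x_1$ is proportional to $(1-z^2)^{(d-3)/2}$. By the choice of $t_d$, the function $g=\operatorname{sgn}(x_1)\operatorname{sgn}(t_d-|x_1|)$ is orthogonal to $V$. Since $G$ is concave or convex on $[0,1]$, the product $g\cdot(G(x_1)-\alpha x_1)$ does not change sign. Hence $D=|\mathbb E[g\,G(x_1)]|\le\delta$. As $G(x_1)$ is uniform, $\delta=D=|u_d^2-1/2|$.

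Let $w$ be the normalized slope of a canonical fit, with $w=0$ if the fit is constant. By (1) and symmetry, $m=\mathbb E[\eta x]=\mathbb E[q(\hat c)x]$ is a nonnegative multiple of $w$. Write $r_w=G(w\cdot x)-\alpha\,w\cdot x$. For $|w'|\in\{0,1\}$,

$$\mathbb E\big[\eta\,(G(w'\cdot x)-G(w\cdot x))\big]=\alpha\,m\cdot(w'-w)+\mathbb E\big[(\eta-\tfrac12)(r_{w'}-r_w)\big]\le D.$$

So $\Gamma\le2D$ by (2), and Theorem 3.1 gives the matching lower bound.

Finally, $u_2=2/3$ and $u_3=1/\sqrt2$. The variable $\sqrt d\,x_1$ is asymptotically standard normal and $\sqrt d\,t_d\to\sqrt{2\ln2}$, so $u_d\to u$. □

### 5.2. Arbitrary Continuous Designs

Let $U$ be uniform on $[-1,1]$, and let $W_1(A,B)$ be the least value of $\mathbb E|A-B|$ over couplings of $A$ and $B$. We use three standard facts. The distance $W_1$ equals the $L^1$ distance of quantile functions, it is lower semicontinuous under weak convergence, and it bounds differences of expectations of 1-Lipschitz functions.

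**Lemma 5.1.** *Let $\mu$ be continuous, $d\ge2$, and $\delta(\mu)<\delta'<1/2$. For every nonconstant $v\in V$ there are $a>0$ and $b$ with $W_1(av+b,U)<\delta'$.*

*Proof.* The map $w\mapsto R(w\cdot x)$ from the unit sphere to $L^1$ is continuous and odd. A partition of unity gives a continuous choice of $v_w\in V$ with $\mathbb E|R(w\cdot x)-v_w|<\delta'$. Replacing $v_w$ by $(v_w-v_{-w})/2$ makes this choice odd. No $v_w$ is constant, since constants are at distance at least $1/2$ from $U$. The normalized slope of $v_w$ is thus an odd continuous map of the sphere to itself. By the Borsuk–Ulam theorem it is onto, so some $v_w$ has the form $av+b$ with $a>0$. □

The next proof also uses the fact that some projection of a high-dimensional measure is nearly a scale mixture of normals (Diaconis & Freedman, 1984; Klartag, 2010). We include the short argument.

**Theorem 5.2.** *Let $\gamma_d$ be the infimum of the price over all surrogates and all continuous designs in $\mathbb R^d$. Then*

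$$\gamma_1=\gamma_2=\gamma_3=0,\qquad\inf_{d\ge4}\gamma_d>0,\qquad\lim_{d\to\infty}\gamma_d=\gamma .$$

*Proof.* The uniform segment, disc and sphere give the first claim, and Theorem 5.1 gives $\limsup\gamma_d\le\gamma$. By Theorem 3.1, it remains to bound the defect from below.

Suppose that $\delta(\mu_n)\to0$ for continuous designs of dimension at least four. Let $y_n$ be the first four coordinates, centered. By John's ellipsoid theorem, after a linear change of coordinates we have $1\le\mathbb E|w\cdot y_n|\le2$ for all unit $w\in\mathbb R^4$. Along a subsequence, $y_n$ converges weakly to some $y$. For each unit $w$, Lemma 5.1 gives $a_nw\cdot y_n+b_n\to U$ in $W_1$. Then $b_n\to0$ and $a_n\mathbb E|w\cdot y_n|\to1/2$. So every projection of $y$ is uniform on a nondegenerate centered interval. In isotropic position this gives $4=\mathbb E|y|^2\le3$, a contradiction.

Next, take continuous designs with $d\to\infty$ whose defects converge to some $\delta_*<1/2$. We must show that $\delta_*\ge\gamma/2$. For a distribution that gives no mass to hyperplanes, there is an invertible linear map after which $\theta=x/|x|$ satisfies $\mathbb E\theta\theta^\top=I/d$ (Tyler, 1987; Klartag, 2010). Apply this map.

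Let $w$ be a standard normal vector and $F_w(z)=\mu(w\cdot x\le z)$. The mean of $F_w$ is the distribution function $F$ of $|x|Z$, where $Z$ is an independent standard normal variable. Functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves (Gebelein, 1941). Therefore

$$\mathrm{Var}_w\,F_w(z)\le\tfrac14\mathbb E|\theta\cdot\theta'|\le\frac1{4\sqrt d}.$$

Summing over the points $F^{-1}(i/k)$, $0<i<k$, and using monotonicity, we find $w\ne0$ with $\sup|F_w-F|\le1/k+(k/(4\sqrt d))^{1/2}$. For $k=\lceil d^{1/6}\rceil$, this tends to zero.

By Lemma 5.1, some $a\,w\cdot x+b$ is within $\delta_*+o(1)$ of $U$ in $W_1$. These variables form a tight sequence, and so do the variables $b+a|x|Z$. Hence the medians $b$ are bounded and the scales $a|x|$ are tight. Passing to a subsequence, we obtain a constant $b_*$ and a random $\sigma\ge0$, independent of $Z$, with $W_1(b_*+\sigma Z,U)\le\delta_*$. By the quantile formula, this distance is convex and even in $b_*$, so $W_1(\sigma Z,U)\le\delta_*$.

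Finally, use the 1-Lipschitz function $f(z)=\big||z|-u\big|$. The variable $\chi=\operatorname{sgn}(\sqrt{2\ln2}-|Z|)$ satisfies $\mathbb E\chi=2u-1$ and $\mathbb E[\chi|Z|]=0$. Conditioning on $\sigma$ and using $f(\sigma Z)\ge\chi\cdot(u-\sigma|Z|)$ gives $\mathbb Ef(\sigma Z)\ge u(2u-1)$. Since $\mathbb Ef(U)=u^2-u+1/2$,

$$\delta_*\ge\mathbb Ef(\sigma Z)-\mathbb Ef(U)\ge u^2-\tfrac12=\gamma/2 .\qquad\square$$

## 6. Conclusions

We have studied when a linear classifier trained with a univariate loss is the best linear ranker for every labeling. For logistic regression, this happens exactly when the model is closed under the rank transform, and we have listed all bounded designs with this property. On any other design, every surrogate considered here loses something, and pairwise training reduces the worst case by at most a factor of two. For continuous features in high dimension, a worst-case regret of about $0.158$ is unavoidable, and logistic regression on the sphere attains it in the limit.

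These results concern exact, unregularized fits. The labelings behind the lower bounds have nearly equal class means, and the regret can be much smaller when the model fits well, as Theorem 3.2 shows. We do not know whether the factor of two in Theorem 3.1 can be removed, as it can on spheres. If so, logistic regression would have the smallest price of all these surrogates on every design.
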